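\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, linkcolor=red, citecolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Test of Discrimination Beyond Monotone Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  \noindent
  The robust outcome test of Gaebler and Goel concludes that a group faces a
  higher standard when it has both a lower decision rate and a higher success
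  rate. Its guarantee assumes that the two groups' risk distributions have a
  monotone likelihood ratio. Here we show that much less is needed. For
  threshold, logistic, and probit decision rules, it suffices that the group's
  share of the population be a \emph{unimodal} function of risk. This allows the
  group to have the lower variance, by any margin. More generally, we give a
  necessary and sufficient condition, on this share and the decision rule, for
  the test to be free of false positives whatever the overall distribution of
  risk. For binary outcomes and threshold rules, we give a strictly more
  powerful test that uses the same data and cannot be improved, apart from ties.
  Finally, we prove sharp lower bounds on the proportion of people affected by a
  double standard, and compute exactly how large a violation of unimodality is
  needed to explain a finding away.
\end{abstract}

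\section{Introduction}
\label{sec:intro}

An auditor who suspects that a bank treats two groups differently can usually
learn two things about each: how often its members are granted loans, and how
often those loans are repaid. Comparing the first pair of numbers is the
benchmark test. Comparing the second is the outcome test of \citet{becker1957,
becker1993}. Either comparison can mislead. One group may receive fewer loans
because it has fewer strong applicants. And its loans may be repaid more often
because of borrowers far above the lending threshold, whose outcomes say nothing
about where that threshold lies. The latter difficulty is known as
inframarginality \citep{ayres2002, simoiu2017}.

Most remedies require more structure or more data. \citet{knowles2001} derive the
outcome test from an equilibrium model. \citet{anwar2006}, \citet{arnold2018},
and \citet{marx2022} exploit variation across decision makers.
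\citet{simoiu2017} and \citet{pierson2018} fit parametric models of the
distribution of risk. \citet{gaebler2025} found a remedy that needs only the four
rates. Suppose the groups' risk distributions have the monotone likelihood ratio
property (MLRP), and that the decision rules applied to them satisfy a second
MLRP condition. Then, whenever the benchmark and outcome tests agree, their
common conclusion is correct.\footnote{%
  This is Theorem~3 of their paper. We follow the numbering of the arXiv version
  throughout.
}
To our knowledge, this is the strongest guarantee available for a test based on
these rates. \citet{ibrahim2026} have since applied the test to peer review,
adding a sensitivity analysis for unequally informative signals and a comparison
of rejected submissions, which they note the theorem does not cover.

\citeauthor{gaebler2025} point out three limitations of their result. The MLRP is
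unlikely to hold exactly, and it fails when risk is much easier to assess in one
group than in the other; they study small violations by simulation. The test can
be inconclusive. And it does not say how much discrimination there is.

Here we prove a theorem that contains theirs and addresses all three limitations.
First, we weaken both MLRP hypotheses. For a broad class of decision rules, a
finding that a group faces a higher standard is correct provided that group's
share of the population is unimodal in risk. Unequal variances therefore threaten
only one of the two possible findings. We also identify the exact condition
behind the guarantee. Second, for binary outcomes and threshold rules, we replace
the benchmark test with a comparison of \emph{rejections per default}. The
resulting test detects everything the original does, and can also detect
discrimination against the group that receives more loans. Third, we bound from
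below the proportion of people whose decisions a double standard changes, even
when unimodality holds only up to a given factor. The bounds and the rejection
region are the best possible given the four rates.

Our tools are classical. Unimodal likelihood ratios were studied as a variability
ordering by \citet{whitt1985}. Our sign-change arguments are in the tradition of
the cut criterion of \citet{karlin1963}, and our sensitivity parameter is modeled
on that of \citet{rosenbaum2002}. The formal setup is due to
\citeauthor{gaebler2025}, as is the strategy of first comparing two groups under
one decision rule and then two rules within one group.

\section{Statistical Guarantees}
\label{sec:simple}

We start with binary outcomes and threshold rules, where the new test and the
role of unimodality are easiest to see.

\subsection{Formal Setup}

Each applicant has a group \(G \in \{0,1\}\), receives a lending decision \(D \in
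\{0,1\}\), and would repay (\(Y = 1\)) or default (\(Y = 0\)) if given a loan.
The lender observes \(X\), which includes \(G\), and computes the \emph{risk} \(R
= \Pr(Y = 1 \mid X)\). A member of group \(g\) receives a loan when \(R \geq
t_g\). Group 1 is held to a higher standard if \(t_0 < t_1\). The auditor sees
the decision and outcome rates
\[
  \DR_g = \Pr(D = 1 \mid G = g), \qquad \OR_g = \Pr(Y = 1 \mid D = 1, G = g).
\]
We say the robust outcome test \emph{flags} group 1 when
\begin{equation}
\label{eq:old}
  \DR_0 > \DR_1 \qquad \text{and} \qquad \OR_0 < \OR_1 .
\end{equation}

These rates divide each group into those who are rejected, those who default, and
those who repay, in proportions
\[
  N_g = 1 - \DR_g, \qquad F_g = \DR_g (1 - \OR_g), \qquad T_g = \DR_g \OR_g .
\]
Let \(n_g = N_g / F_g\) be the number of rejections per default, and \(s_g = T_g
/ F_g\) the number of repayments per default. Raising a group's threshold raises
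both.

Finally, let \(\pi(r) = \Pr(G = 1 \mid R = r)\). The MLRP says that \(\pi\) is
monotone. We call \(\pi\) \emph{unimodal} if
\[
  \pi(y) \geq \min \{\pi(x), \pi(z)\} \qquad \text{whenever } x < y < z.
\]
Increasing and decreasing functions are unimodal, and so are functions that rise
and then fall.

\begin{prop}
\label{prop:simple}
  Suppose that \(R\) has a positive density on \((0,1)\) in each group, that \(0
  \leq t_g < 1\), and that \(\pi\) is unimodal. If:
  \begin{enumerate}
    \item \(n_1 > n_0\), so that group 1 has more rejections per default; and
    \item \(s_1 > s_0\), so that group 1 has the higher outcome rate;
  \end{enumerate}
  then \(t_0 < t_1\).
\end{prop}

Eq.~\eqref{eq:old} implies both inequalities, but not conversely. Suppose that,
of every 100 applicants in group 0, 50 are rejected, 10 default, and 40 repay,
and that the counts for group 1 are 40, 6, and 54. Group 1 receives more loans
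and repays more often, so the robust outcome test is inconclusive. But \(n_1 =
20/3 > 5 = n_0\) and \(s_1 = 9 > 4 = s_0\), so Proposition~\ref{prop:simple}
shows that group 1 faces the higher threshold.

\subsection{Proof of Proposition~\ref{prop:simple}}

The idea is that an excess of rejections shows group 1 to be over-represented
somewhere below the threshold. By unimodality, it cannot then be
under-represented just above the threshold and over-represented again further up.

\begin{proof}[Proof of Proposition~\ref{prop:simple}]
  Suppose \(t_1 \leq t_0\). Raising \(t_1\) to \(t_0\) preserves both
  inequalities, so we may assume a common threshold \(t\). Let \(f_g\) be the
  density of \(R\) in group \(g\), and set \(\kappa = F_0 / F_1\) and \(w = f_0 -
  \kappa f_1\). The choice of \(\kappa\) and the two inequalities give
  \begin{equation}
  \label{eq:three}
    \int_t^1 (1 - r) \, w(r) \, dr = 0, \qquad
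    \int_0^t w(r) \, dr < 0, \qquad
    \int_t^1 r \, w(r) \, dr < 0.
  \end{equation}
  Since \(f_0 / f_1\) is proportional to \((1 - \pi) / \pi\), the set \(\{w <
  0\}\) is an interval. By the second relation, it contains a point below \(t\).
  Hence there is \(y \in [t, 1]\) with \(w \leq 0\) on \((t, y)\) and \(w \geq
  0\) on \((y, 1)\).

  If \(y = 1\), the first relation forces \(w = 0\) a.e.\ on \((t, 1)\),
  contradicting the third. If \(y < 1\), then, writing \(r - y = (1 - y) r - y (1
  - r)\),
  \[
    0 \leq \int_t^1 (r - y) \, w(r) \, dr = (1 - y) \int_t^1 r \, w(r) \, dr < 0,
  \]
  again a contradiction.
\end{proof}

\section{Assessing Unimodality}
\label{sec:unimodality}

A function \(\pi\) is monotone exactly when \(\pi\) and \(1 - \pi\) are both
unimodal. The MLRP thus bundles two assumptions, one for findings against each
group. An auditor who wishes to establish discrimination in a particular
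direction needs only one of them.

\subsection{Parametric families}

In the familiar two-parameter families, unimodality is not only sufficient but
necessary. Here the outcome rate is the mean of the risk distribution above the
threshold.

\begin{prop}
\label{prop:families}
  Suppose the risk distributions are both normal, with standard deviations
  \(\sigma_g\); both beta, with parameters \((a_g, b_g)\); or both gamma, with
  shapes \(a_g\) and rates \(b_g\). The following are equivalent:
  \begin{enumerate}
    \item Eq.~\eqref{eq:old} fails for every pair of thresholds \(t_1 \leq t_0\);
    \item \(\pi\) is unimodal;
    \item \(\sigma_1 \leq \sigma_0\) in the normal case, and \(a_1 \geq a_0\) or
      \(b_1 \geq b_0\) in the other two.
  \end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:families}. Among normal distributions, for
instance, the MLRP requires \(\sigma_0 = \sigma_1\), whereas unimodality requires
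only an inequality. That inequality holds in the classical model of statistical
discrimination \citep{phelps1972, aigner1977}. There, quality is normal with mean
\(\mu_g\) and variance \(\tau^2\), and is observed with normal noise of variance
\(\omega_g^2\). Expected quality is then normal with variance \(\tau^4 / (\tau^2
+ \omega_g^2)\). So the group whose signals are noisier is never wrongly flagged,
however noisy they are and whatever the two means. In the counterexamples of
\citet[Figure~1b]{simoiu2017} and \citet[Figure~2]{gaebler2025}, it is the
\emph{more} dispersed group that wrongly appears to face the higher threshold.

\subsection{Departures from unimodality}

Real data will not be exactly unimodal. Writing \(\ell = (1 - \pi) / \pi\) for
the odds of belonging to group 0, we measure the departure by the \emph{valley
depth}
\begin{equation}
\label{eq:valley}
  V = \sup_{x \leq y \leq z} \frac{\ell(y)}{\max\{\ell(x), \ell(z)\}} .
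\end{equation}
This is the largest factor by which the odds of belonging to group 1 fall and
then recover as risk increases. It equals one exactly when \(\pi\) is unimodal.
The results of the next section show that the conclusion of
Proposition~\ref{prop:simple} survives whenever
\begin{equation}
\label{eq:breakdown}
  V < \min \{ n_1 / n_0, \, s_1 / s_0 \},
\end{equation}
and that no larger quantity can be put on the right-hand side.

\section{General Utilities and Quasi-Rational Decision Makers}
\label{sec:general}

We now adopt the general setting of \citet{gaebler2025}. Risk is replaced by a
real-valued utility \(U\) with \(\E|U| < \infty\). Both groups have positive
probability and positive decision rates, and \(0 < \Pr(G = 1 \mid U) < 1\) a.s.
Decisions are described by the risk-decision curves
\[
  d_g(u) = \Pr(D = 1 \mid U = u, G = g),
\]
and the outcome rate is \(\OR_g = \E[U \mid D = 1, G = g]\). We fix a Borel set
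\(S\) with \(\Pr(U \in S) = 1\), along with versions of \(d_g : S \to [0,1]\) and
of \(\pi : S \to (0,1)\), where \(\pi(u) = \Pr(G = 1 \mid U = u)\). All
conditions on these functions, and the supremum in Eq.~\eqref{eq:valley}, refer
to \(S\). By ``\(U \geq 0\)'' we mean \(S \subseteq [0, \infty)\).

To treat the old and new tests together, fix \(\theta \geq 0\) such that \(\theta
u < 1\) on \(S\), and put
\begin{equation}
\label{eq:cells}
  N_g = 1 - \DR_g, \quad F_g = \DR_g (1 - \theta \OR_g), \quad T_g = \DR_g \OR_g,
  \quad n_g = \frac{N_g}{F_g}, \quad s_g = \frac{T_g}{F_g}.
\end{equation}
The \emph{\(\theta\)-test} flags group 1 when \(n_1 > n_0\) and \(s_1 > s_0\).
The choice \(\theta = 0\), which is always permitted, gives Eq.~\eqref{eq:old},
and \(\theta = 1\) gives the test of Proposition~\ref{prop:simple}. Every
\(\theta\)-test flags group 1 whenever Eq.~\eqref{eq:old} holds. How large a
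\(\theta\) is justified depends on how sharply decisions respond to utility.

\begin{defn}[Responsiveness]
  A curve \(d\) is \emph{\(\theta\)-responsive} if \((1 - \theta u) \, d(u) / (1
  - d(u))\), with values in \([0, \infty]\), is non-decreasing.
\end{defn}

A \(\theta\)-responsive curve is non-decreasing, and for \(\theta = 0\) nothing
more is required. Threshold rules are \(\theta\)-responsive for every permitted
\(\theta\). When \(U \leq 1\), the logistic curve \(1 / (1 + e^{\lambda (t -
u)})\) is \(\theta\)-responsive for \(\theta \leq \lambda / (1 + \lambda)\).

We will also consider the condition that \(1/d\) is convex, with \(1/0 =
\infty\). By this we mean that, for \(x < y < z\) in \(S\), its value at \(y\) is
at most the linear interpolation of its values at \(x\) and \(z\). Every
log-concave \(d\) qualifies, including threshold, logistic, and probit rules.

\begin{defn}[Comparability]
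\label{def:comparable}
  The curves \(d_0\) and \(d_1\) are \emph{comparable} if either \(d_1 \leq
  d_0\), or else \(d_0 \leq d_1\) and
  \begin{equation}
  \label{eq:ratio}
    d_0(x) \, d_1(y) \leq d_0(y) \, d_1(x) \qquad \text{whenever } x < y.
  \end{equation}
\end{defn}

Eq.~\eqref{eq:ratio} says that \(d_0 / d_1\) is non-decreasing; it is the
reversed hazard rate order \citep[Section~1.B]{shaked2007}.
\citeauthor{gaebler2025} assume that \(d_0\) and \(d_1\) agree with the CDFs of
two distributions on \([-\infty, \infty]\) having the MLRP. That assumption
implies comparability (Lemma~\ref{lem:mlrp}) and is strictly stronger. For
example, a logistic curve and the same curve with a hard cutoff added are
comparable in either order, but do not have the MLRP.

Our last definition turns out to be the exact requirement on the population.

\begin{defn}[Separation]
\label{def:separation}
  Let \(\ell : S \to (0, \infty)\). The pair \((\ell, d)\) is
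  \emph{\(\theta\)-separated} if, for each \(\kappa > 0\), there is a non-zero
  vector \((\alpha, \beta, \gamma)\) with \(\beta, \gamma \geq 0\) such that
  \[
    h(u) = \alpha \, (1 - \theta u) \, d(u) + \beta \, u \, d(u) + \gamma \, (1 -
    d(u))
  \]
  satisfies \(h(u) \, (\ell(u) - \kappa) \geq 0\) for all \(u \in S\).
\end{defn}

For \(\theta = 0\) and \(d > 0\), this says that a line with no upward slope
(possibly vertical) separates the points \((u, 1/d(u))\) with \(\ell(u) >
\kappa\), above it or to its right, from those with \(\ell(u) < \kappa\).

We measure the extent of discrimination by
\[
  \delta_g = \E[d_0(U) - d_1(U) \mid G = g].
\]
In lending, \(\delta_1\) is the additional proportion of group 1 that would
receive loans under group 0's standard, and \(\delta_0\) is the proportion of
group 0 that would lose them under group 1's. Our main result follows.

\begin{thm}
\label{thm:general}
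  Let \(\Gamma \geq 1\) and \(j \in \{0,1\}\). If \(\Gamma > 1\), assume \(U \geq
  0\). Suppose that:
  \begin{itemize}
    \item The curves \(d_0\) and \(d_1\) are comparable;
    \item There is a Borel function \(\ell^*\) with \(\ell^* \leq \ell \leq
      \Gamma \ell^*\) such that \((\ell^*, d_j)\) is \(\theta\)-separated.
  \end{itemize}
  The second condition holds, in particular, if \(d_j\) is \(\theta\)-responsive
  and either
  \[
    \text{(A) } \pi \text{ is monotone}, \qquad \text{or} \qquad
    \text{(B) } V \leq \Gamma \text{ and } 1/d_j \text{ is convex}.
  \]
  If \(n_1 > \Gamma n_0\) and \(s_1 > \Gamma s_0\), then \(d_0(U) \geq d_1(U)\)
  a.s., and \(\Pr(d_0(U) > d_1(U)) > 0\). If also \(U \geq 0\), then
  \(\delta_{1-j} \geq B_{1-j} > 0\), where
  \[
    B_0 = F_0 \min \left\{ \frac{n_1 - \Gamma n_0}{n_1 + \Gamma}, \,
      \frac{s_1 - \Gamma s_0}{s_1} \right\}, \qquad
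    B_1 = F_1 \min \left\{ \frac{n_1 - \Gamma n_0}{1 + \Gamma n_0}, \,
      \frac{s_1 - \Gamma s_0}{\Gamma s_0} \right\}.
  \]
\end{thm}

The proof is in Appendix~\ref{app:proof}. Taking \(\theta = 0\), \(\Gamma = 1\),
and alternative (A) recovers the theorem of \citeauthor{gaebler2025}, with a
weaker hypothesis on the curves. Under their hypotheses we may take either value
of \(j\). So, when \(U \geq 0\), their test already implies that
\begin{equation}
\label{eq:magnitude}
  \delta_g \geq \min \left\{ \DR_0 - \DR_1, \; \DR_g \cdot \frac{\OR_1 -
  \OR_0}{\OR_{1-g}} \right\} \qquad \text{for } g \in \{0,1\}.
\end{equation}
In this sense, wider gaps in the two rates certify more discrimination, as they
suspected.

The next two theorems show that little room is left for improvement. Call \((\pi,
d)\) \emph{safe} if the \(\theta\)-test never flags group 1 when \(d_0 = d_1 =
d\), whatever the marginal distribution of \(U\) on \(S\) (subject to \(\E|U| <
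\infty\) and \(\E[d(U)] > 0\)).

\begin{thm}
\label{thm:exact}
  The pair \((\pi, d)\) is safe if and only if \((\ell, d)\) is
  \(\theta\)-separated. Moreover:
  \begin{enumerate}
    \item \(\pi\) is safe with every threshold rule if and only if it is
      unimodal;
    \item A non-decreasing \(d\) is safe with every monotone \(\pi\) if and only
      if it is \(\theta\)-responsive;
    \item A non-decreasing \(d\) is safe with every unimodal \(\pi\) if and only
      if it is \(\theta\)-responsive and \(1/d\) is convex.
  \end{enumerate}
\end{thm}

Eq.~\eqref{eq:ratio} is also needed, at least when the weakest applicants are
always rejected; see Appendix~\ref{app:curves}.

\begin{thm}
\label{thm:sharp}
  Fix \(\theta \geq 0\), \(\Gamma \geq 1\), and rates with \(0 < \DR_g < 1\),
  \(\OR_g > 0\), and \(\theta \OR_g < 1\). Consider the populations with
  threshold rules, \(U \geq 0\), and \(\theta U < 1\) that have exactly these
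  four rates.
  \begin{enumerate}
    \item If \(n_1 < \Gamma n_0\) or \(s_1 < \Gamma s_0\), one of them has \(t_0
      = t_1\) and \(V \leq \Gamma\). If \((n_1 - n_0)(s_1 - s_0) < 0\), one of
      them has \(t_0 = t_1\) and satisfies the MLRP.
    \item If \(n_1 > \Gamma n_0\) and \(s_1 > \Gamma s_0\), then for each \(g\)
      and each \(\eta > 0\), one of them has \(t_0 < t_1\), \(V = \Gamma\), and
      \(\delta_g \leq B_g + \eta\). When \(\Gamma = 1\), it can be chosen to
      satisfy the MLRP.
  \end{enumerate}
\end{thm}

Thus, apart from ties, no valid test based on the four rates can flag a group in
more cases than Proposition~\ref{prop:simple} does, even if the full MLRP is
assumed.

Finally, in some settings the mean outcome of rejected individuals is known. It
is then unnecessary to know which group is more dispersed. The following
corollary justifies, under the stated conditions, requiring the reject-side
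comparison of \citet{ibrahim2026} in addition to the other two.

\begin{cor}
\label{cor:reject}
  Suppose that \(\pi\) or \(1 - \pi\) is unimodal, that \(d_0\) and \(d_1\) agree
  with CDFs having the MLRP, that \(1/d_0\) and \(1/(1 - d_0)\) are convex, and
  that \(\DR_0 < 1\). If Eq.~\eqref{eq:old} holds and
  \[
    \E[U \mid D = 0, G = 0] < \E[U \mid D = 0, G = 1],
  \]
  then \(d_0(U) \geq d_1(U)\) a.s., and \(\Pr(d_0(U) > d_1(U)) > 0\).
\end{cor}

The hypothesis on \(\pi\) holds for \emph{any} two normal, any two beta, and any
two gamma distributions. The hypotheses on the curves hold for threshold rules,
and for logistic or probit rules with a common slope.

\section{An Application to Police Stops}
\label{sec:application}

To show the size of these quantities, we use the search and hit rates that
\citet[Table~1]{simoiu2017} report for 4.5 million traffic stops in North
Carolina. Discrimination here means a \emph{lower} threshold for searching
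minority drivers, so White drivers form group 1. The relevant assumption is that
the White share of stopped drivers is unimodal in risk.

\begin{table}[ht]
  \centering
  \begin{tabular}{lccccc}
    \hline
    Drivers & Search rate & Hit rate & \(n_1/n_0\) & \(s_1/s_0\) & \(B_0/\DR_0\) \\
    \hline
    White    & 3.1\% & 32\% &      &      &      \\
    Black    & 5.4\% & 29\% & 1.86 & 1.15 & 9\%  \\
    Hispanic & 4.1\% & 19\% & 1.59 & 2.01 & 29\% \\
    Asian    & 1.7\% & 26\% & 0.59 & 1.34 & n/a  \\
    \hline
  \end{tabular}
  \caption{\emph{Each minority group compared with White drivers, for \(\theta =
  \Gamma = 1\).}}
  \label{tab:nc}
\end{table}

Under threshold rules, Table~\ref{tab:nc} implies that at least 29\% of searches
of Hispanic drivers, and 9\% of searches of Black drivers, would not have
occurred under the standard applied to White drivers. With \(\theta = 0\), which
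allows quasi-rational officers, Eq.~\eqref{eq:magnitude} gives 24\% and 9\%.
Explaining the findings with a common threshold would take a valley of depth 1.59
for Hispanic drivers, but only 1.15 for Black drivers. The comparison with Asian
drivers is inconclusive. These figures are only illustrative, since the published
rates are rounded and pool 100 departments whose standards may differ.

\section{Discussion}
\label{sec:discussion}

The robust outcome test is valid in considerably more populations than those with
a monotone likelihood ratio, and the data it uses support more than a yes-or-no
answer. An auditor can report, at no extra cost, a lower bound on the number of
people affected and the size of the violation needed to overturn the finding.

Several limitations remain. Unimodality protects findings in one direction only,
and by Theorem~\ref{thm:sharp} the four rates cannot rule out its failure. The
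necessity statements in Theorem~\ref{thm:exact} concern guarantees that hold for
every marginal distribution of utility; a particular population may escape false
positives without being separated. The extra power of a positive \(\theta\) rests
on decision makers being sufficiently responsive. Lastly, our bounds count
people, and do not measure the distance between thresholds. That is unavoidable,
since in the populations constructed for Theorem~\ref{thm:sharp} the gap \(t_1 -
t_0\) is arbitrarily small.

\newpage
\appendix

\section{Mathematical Appendix}
\label{app:math}

We first compare two curves within a group, then two groups under one curve, and
then combine the comparisons to prove Theorem~\ref{thm:general}. The remaining
results follow.

Let \(P_g\) be the law of \(U\) given \(G = g\). By Bayes' rule, \(P_0\) is a
constant multiple of \(\ell P_1\), so the two laws have the same null sets. For a
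measure \(\mu\) on \(S\), possibly signed, write
\[
  N(\mu, d) = \int (1 - d) \, d\mu, \qquad
  F(\mu, d) = \int (1 - \theta u) \, d(u) \, d\mu(u), \qquad
  T(\mu, d) = \int u \, d(u) \, d\mu(u).
\]
When \(\mu\) is non-negative and \(\int d \, d\mu > 0\), we have \(F > 0\), and
we set \(n = N/F\) and \(s = T/F\). These ratios are unchanged by rescaling
\(\mu\). They are defined at \((P_g, d_j)\) for all \(g\) and \(j\), and the
quantities in Eq.~\eqref{eq:cells} are the values at \((P_g, d_g)\). We also
write \(v(u) = u / (1 - \theta u)\), which is strictly increasing on \(S\).

\subsection{Risk-Decision Curves}
\label{app:curves}

The following facts are standard, and we include proofs for completeness.

\begin{lem}
\label{lem:mlrp}
  Suppose \(d_g(u) = H_g([-\infty, u])\), where the likelihood ratio of \(H_0\)
  to \(H_1\) is non-decreasing. Then \(d_0 \leq d_1\), and Eq.~\eqref{eq:ratio}
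  holds both for \((d_0, d_1)\) and for \((1 - d_0, 1 - d_1)\). Consequently,
  curves having the MLRP in either order are comparable.
\end{lem}

\begin{proof}
  The densities satisfy \(h_0(a) h_1(b) \leq h_0(b) h_1(a)\) for a.e.\ \(a < b\).
  Integrating gives \(H_0(I) H_1(J) \leq H_0(J) H_1(I)\) for any interval \(I\)
  lying to the left of an interval \(J\). The three claims follow by taking \((I,
  J)\) to be \(([-\infty, x], (x, \infty])\), then \(([-\infty, x], (x, y])\),
  and then \(((x, y], (y, \infty])\). If the likelihood ratio runs the other way,
  the first claim gives \(d_1 \leq d_0\).
\end{proof}

\begin{lem}
\label{lem:within}
  If \(d_0 \leq d_1\) and Eq.~\eqref{eq:ratio} holds, then for each \(g\),
  \[
    n(P_g, d_1) \leq n(P_g, d_0) \qquad \text{and} \qquad s(P_g, d_1) \leq s(P_g,
    d_0).
  \]
\end{lem}

\begin{proof}
  Passing from \(d_0\) to \(d_1\) lowers \(N\) and raises \(F\), which gives the
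  first inequality. For the second, suppress \(P_g\) from the notation.
  Symmetrizing, and using \(y (1 - \theta x) - x (1 - \theta y) = y - x\),
  \[
    T(d_0) F(d_1) - T(d_1) F(d_0) = \iint_{x < y} (y - x) \, [d_0(y) d_1(x) -
    d_0(x) d_1(y)] \, dP_g(x) \, dP_g(y) \geq 0. \qedhere
  \]
\end{proof}

To see that Eq.~\eqref{eq:ratio} cannot be dropped, suppose that \(d_0 \leq
d_1\), that Eq.~\eqref{eq:ratio} fails at some \(x < y\), and that \(d_1(w) = 0\)
for some \(w < x\). Let \(P_0\) be uniform on \(\{w, x, y\}\), and let \(P_1\)
give these points masses \((1 - 2\eps, \eps, \eps)\). The MLRP holds. Since
\(d_0(x) d_1(y) > d_0(y) d_1(x)\), we have \(\OR_0 < \OR_1\) and \(\DR_0 > 0\),
while \(0 < \DR_1 \leq 2\eps\). So, for small \(\eps\), every \(\theta\)-test
flags the favored group.

\subsection{Separation}
\label{app:separation}

\begin{lem}
\label{lem:duality}
  For Borel \(\ell : S \to (0, \infty)\) and \(d : S \to [0,1]\), the following
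  are equivalent:
  \begin{enumerate}
    \item The pair \((\ell, d)\) is \(\theta\)-separated;
    \item For every measure \(\nu \geq 0\) on \(S\) with \(\int (1 + |u|)(1 +
      \ell) \, d\nu < \infty\) and \(\int d \, d\nu > 0\),
      \begin{equation}
      \label{eq:dichotomy}
        n(\nu, d) \leq n(\ell\nu, d) \qquad \text{or} \qquad s(\nu, d) \leq
        s(\ell\nu, d);
      \end{equation}
    \item Eq.~\eqref{eq:dichotomy} holds for every such \(\nu\) with finite
      support.
  \end{enumerate}
\end{lem}

\begin{proof}
  We suppress \(d\) from the notation. Observe that Eq.~\eqref{eq:dichotomy}
  fails if and only if, for some \(\kappa > 0\), the signed measure \(\sigma =
  (\ell - \kappa) \nu\) satisfies
  \begin{equation}
  \label{eq:failure}
    F(\sigma) = 0, \qquad T(\sigma) < 0, \qquad N(\sigma) < 0.
  \end{equation}
  Indeed, the first relation says that \(\kappa = F(\ell\nu) / F(\nu)\). Given
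  that, \(T(\sigma) = F(\ell\nu) [s(\ell\nu) - s(\nu)]\) and \(N(\sigma) =
  F(\ell\nu) [n(\ell\nu) - n(\nu)]\).

  \emph{(1) implies (2).} Suppose Eq.~\eqref{eq:failure} holds, and take \(h\) as
  in Definition~\ref{def:separation} for this \(\kappa\). Then
  \[
    0 \leq \int h \, (\ell - \kappa) \, d\nu = \beta \, T(\sigma) + \gamma \,
    N(\sigma),
  \]
  so \(\beta = \gamma = 0\) and \(\alpha \neq 0\). The integrand \(\alpha (1 -
  \theta u) \, d(u) \, (\ell(u) - \kappa)\) is now non-negative with integral
  zero. Hence \(d \cdot (\ell - \kappa) = 0\) \(\nu\)-a.e., and \(T(\sigma) =
  0\), a contradiction.

  \emph{(2) implies (3).} This is immediate.

  \emph{(3) implies (1).} Fix \(\kappa > 0\). Let \(K \subseteq \R^3\) be the set
  of finite non-negative combinations of the vectors
  \[
    (\ell(u) - \kappa) \cdot \big( (1 - \theta u) d(u), \; u \, d(u), \; 1 - d(u)
    \big), \qquad u \in S,
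  \]
  and let \(O = \{0\} \times (-\infty, 0)^2\). A point of \(K \cap O\) would give
  a finitely supported \(\nu\) satisfying Eq.~\eqref{eq:failure}, and \(T(\sigma)
  \neq 0\) would force \(\int d \, d\nu > 0\). So, by (3), the convex sets \(K\)
  and \(O\) are disjoint. By the separating hyperplane theorem in \(\R^3\), there
  is a non-zero \(w = (\alpha, \beta, \gamma)\) with \(w \cdot k \geq w \cdot o\)
  for all \(k \in K\) and \(o \in O\). Both sets are closed under positive
  scaling, so \(w \cdot k \geq 0 \geq w \cdot o\). The second inequality gives
  \(\beta, \gamma \geq 0\), and the first gives \(h \cdot (\ell - \kappa) \geq
  0\) on \(S\).
\end{proof}

Call \(\ell\) \emph{quasi-convex} if \(\ell(y) \leq \max\{\ell(x), \ell(z)\}\)
whenever \(x < y < z\). Thus \(\pi\) is unimodal exactly when \((1 - \pi) / \pi\)
is quasi-convex.

\begin{lem}
\label{lem:sufficient}
  Let \(d\) be \(\theta\)-responsive. Then \((\ell, d)\) is \(\theta\)-separated
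  if \(\ell\) is monotone, or if \(\ell\) is quasi-convex and \(1/d\) is convex.
\end{lem}

\begin{proof}
  The hypotheses pass to subsets of \(S\), so by Lemma~\ref{lem:duality} we may
  assume that \(S\) is finite. Fix \(\kappa\), and let \(A = \{\ell < \kappa\}\)
  and \(C = \{\ell > \kappa\}\). We need \(h \leq 0\) on \(A\) and \(h \geq 0\)
  on \(C\). If \(A\) is empty, take \((\alpha, \beta, \gamma) = (1, 0, 0)\).
  Otherwise let \(x = \min A\) and \(y = \max A\). Under either hypothesis
  \(\ell\) is quasi-convex, so \(A = S \cap [x, y]\).

  \medskip\noindent
  \textbf{Case 1} (\(d\) vanishes at every point of \(C\) below \(x\))\textbf{.}
  Take \((\alpha, \beta, \gamma) = (-y, 1 - \theta y, 0)\), so that \(h(u) = (u -
  y) \, d(u)\). This is non-positive on \(A\), non-negative above \(y\), and zero
  at the points of \(C\) below \(x\).

  \medskip\noindent
  \textbf{Case 2} (\(C\) has no point above \(y\))\textbf{.}
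  Take the non-zero vector \((\alpha, \beta, \gamma) = (d(x) - 1, \, 0, \, (1 -
  \theta x) d(x))\), so that
  \[
    h(u) = (1 - \theta x) \, d(x) \, (1 - d(u)) - (1 - \theta u) \, d(u) \, (1 -
    d(x)).
  \]
  By responsiveness, \(h(u) \geq 0\) for \(u < x\) and \(h(u) \leq 0\) for \(u
  \geq x\).

  \medskip\noindent
  \textbf{Case 3} (neither of the above)\textbf{.}
  Now \(C\) has points on both sides of \(A\). So \(\ell\) is not monotone, and
  by hypothesis \(\phi = (1 - d)/d = 1/d - 1\) is convex. Since \(d\) is
  non-decreasing and is positive at a point below \(x\), it is positive at and
  above \(x\). Let \(z\) be the smallest point of \(S\) above \(y\), let \(L\) be
  the affine function that agrees with \(\phi\) at \(x\) and \(z\), and set
  \[
    h = 1 - d - L d.
  \]
  Where \(d > 0\), we have \(h = d \cdot (\phi - L)\). By convexity, this is
  non-positive on \([x, z]\), which contains \(A\). It is non-negative outside
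  \((x, z)\), and \(C\) has no point in \((x, z)\). Where \(d = 0\), we are below
  \(x\) and \(h = 1\).

  It remains to check the coefficients. Write \(L(u) = -\alpha (1 - \theta u) -
  \beta u\), so that \(h\) has the required form with \(\gamma = 1\). At \(u =
  x\) and \(u = z\),
  \[
    \frac{\phi(u)}{1 - \theta u} = -\alpha - \beta \, v(u).
  \]
  The left-hand side is non-increasing by responsiveness, and \(v(x) < v(z)\).
  Hence \(\beta \geq 0\).
\end{proof}

\begin{lem}
\label{lem:valley}
  If \(V \leq \Gamma\), there is a quasi-convex Borel function \(\ell^*\) with
  \(\ell^* \leq \ell \leq \Gamma \ell^*\).
\end{lem}

\begin{proof}
  Let \(\ell^*(y) = \max \{ \inf_{x \leq y} \ell(x), \, \inf_{z \geq y} \ell(z)
  \}\), with infima over \(S\). As the maximum of a non-increasing and a
  non-decreasing function, \(\ell^*\) is Borel and quasi-convex. Clearly \(\ell^*
  \leq \ell\). Taking infima over \(x \leq y\) and \(z \geq y\) in \(\ell(y) \leq
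  \Gamma \max\{\ell(x), \ell(z)\}\) gives \(\ell \leq \Gamma \ell^*\).
\end{proof}

\subsection{Proof of Correctness}
\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
  That (A) or (B) suffices follows from Lemma~\ref{lem:sufficient}. We take
  \(\ell^* = \ell\) for (A), and the function of Lemma~\ref{lem:valley} for (B).

  \emph{Two groups under one curve.} Apply Lemma~\ref{lem:duality} to \((\ell^*,
  d_j)\) with \(\nu = P_1\). The integrability condition holds because \(\ell^*
  P_1 \leq \ell P_1\), a multiple of \(P_0\). Replacing \(\ell^* P_1\) by \(\ell
  P_1\) does not decrease \(N\), and multiplies \(F\) by at most \(\Gamma\). If
  \(U \geq 0\), it does not decrease \(T \geq 0\) either, and if \(\Gamma = 1\)
  it changes nothing. Therefore
  \begin{equation}
  \label{eq:between}
    n(P_1, d_j) \leq \Gamma \, n(P_0, d_j) \qquad \text{or} \qquad s(P_1, d_j)
    \leq \Gamma \, s(P_0, d_j).
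  \end{equation}

  \emph{The direction of discrimination.} Suppose that either \(d_0(U) = d_1(U)\)
  a.s., or the second alternative of Definition~\ref{def:comparable} holds. Then,
  using Lemma~\ref{lem:within} in the latter case,
  \[
    n_1 \leq n(P_1, d_j), \quad n(P_0, d_j) \leq n_0, \quad s_1 \leq s(P_1, d_j),
    \quad s(P_0, d_j) \leq s_0 .
  \]
  By Eq.~\eqref{eq:between}, \(n_1 \leq \Gamma n_0\) or \(s_1 \leq \Gamma s_0\),
  contrary to hypothesis. So \(d_1 \leq d_0\), and the two curves are not a.s.\
  equal.

  \emph{The extent of discrimination.} Let \(U \geq 0\), so that \(0 < 1 - \theta
  u \leq 1\) on \(S\). Note that \(s_0 > 0\). Otherwise \(U d_0(U) = 0\) a.s., so
  \(U d_1(U) = 0\) a.s.\ and \(s_1 = 0\), contradicting \(s_1 > \Gamma s_0\).
  Hence \(B_0\) and \(B_1\) are well defined and positive.

  If \(j = 0\), we use
  \[
    N(P_1, d_0) = N_1 - \delta_1, \qquad F(P_1, d_0) \leq F_1 + \delta_1, \qquad
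    T(P_1, d_0) \geq T_1 .
  \]
  Eq.~\eqref{eq:between} then gives \(N_1 - \delta_1 \leq \Gamma n_0 (F_1 +
  \delta_1)\) or \(T_1 \leq \Gamma s_0 (F_1 + \delta_1)\). Solving for
  \(\delta_1\) yields \(\delta_1 \geq B_1\). If \(j = 1\), we use
  \[
    N(P_0, d_1) = N_0 + \delta_0, \qquad F(P_0, d_1) \geq F_0 - \delta_0, \qquad
    T(P_0, d_1) \leq T_0 .
  \]
  Eq.~\eqref{eq:between} then gives \(n_1 (F_0 - \delta_0) \leq \Gamma (N_0 +
  \delta_0)\) or \(s_1 (F_0 - \delta_0) \leq \Gamma T_0\). Solving for
  \(\delta_0\) yields \(\delta_0 \geq B_0\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reject}]
  If \(\pi\) is unimodal, apply Lemma~\ref{lem:mlrp} and
  Theorem~\ref{thm:general} with \(\theta = 0\), \(\Gamma = 1\), and \(j = 0\).
  Otherwise, consider the reflected population \((G', U', D') = (1 - G, -U, 1 -
  D)\). It has
  \[
    \pi'(u) = 1 - \pi(-u), \qquad d_g'(u) = 1 - d_{1-g}(-u).
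  \]
  Thus \(\pi'\) is unimodal, \(d_1'\) is non-decreasing, and \(1/d_1'\) is
  convex. If \(d_1 \leq d_0\), then \(d_1' \leq d_0'\). If not,
  Lemma~\ref{lem:mlrp} gives \(d_0' \leq d_1'\), and Eq.~\eqref{eq:ratio} for
  \((1 - d_0, 1 - d_1)\) becomes Eq.~\eqref{eq:ratio} for \((d_0', d_1')\). So
  the reflected curves are comparable. Finally,
  \[
    \DR_0' = 1 - \DR_1 > 1 - \DR_0 = \DR_1' > 0,
  \]
  and the hypothesis on rejected individuals says that \(\OR_0' < \OR_1'\).
  Theorem~\ref{thm:general} with \(j = 1\) gives \(d_0' \geq d_1'\), strictly
  with positive probability, which is the claim.
\end{proof}

\subsection{Proofs of Optimality}
\label{app:optimality}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
  If \(U\) has marginal law \(\mu\), then \(P_1\) and \(P_0\) are proportional to
  \(\nu = \pi \mu\) and \(\ell \nu\). Every finitely supported \(\nu\) arises
  this way, up to scale. The first claim is therefore Lemma~\ref{lem:duality}.
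  The ``if'' parts of (1)--(3) follow from Lemma~\ref{lem:sufficient}. For the
  converses, we exhibit a \(\kappa\) for which only \(\alpha = \beta = \gamma =
  0\) satisfies the inequalities of Definition~\ref{def:separation}.

  (1) Suppose \(\ell(y) > \kappa > \max\{\ell(x), \ell(z)\}\) with \(x < y < z\),
  and let \(d(u) = \mathbf{1}(u \geq y)\). Then \(\gamma = h(x) \leq 0\), so
  \(\gamma = 0\). Next, \(\alpha + \beta v(y) \geq 0 \geq \alpha + \beta v(z)\),
  which forces \(\beta = 0\) and then \(\alpha = 0\).

  (2) Let \(\psi(u) = (1 - d(u)) / [(1 - \theta u) d(u)]\). If \(d\) is not
  \(\theta\)-responsive, then \(\psi(x) < \psi(y)\) for some \(x < y\). In
  particular \(d(x) > 0\), and so \(d(y) > 0\). Let \(\ell = 3\) at and below
  \(x\), let \(\ell = 1\) above \(x\), and take \(\kappa = 2\). Then
  \[
    \alpha + \beta v(x) + \gamma \psi(x) \geq 0 \geq \alpha + \beta v(y) + \gamma
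    \psi(y),
  \]
  which forces \(\beta = \gamma = 0\) and then \(\alpha = 0\).

  (3) Responsiveness is necessary by (2). Suppose convexity of \(1/d\) fails at
  \(x < y < z\). Then \(d(x) > 0\), since otherwise the interpolated value is
  infinite, and so \(d\) is positive at all three points. Let \(\ell(y) = 1\),
  let \(\ell = 3\) elsewhere, and take \(\kappa = 2\). The function \(h/d\) is
  \(\gamma / d\) plus an affine function. It is non-negative at \(x\) and \(z\)
  and non-positive at \(y\). If \(\gamma > 0\), its value at \(y\) would exceed
  the interpolation of its values at \(x\) and \(z\), which is impossible. So
  \(\gamma = 0\), and \(h/d = \alpha (1 - \theta u) + \beta u\) is an affine
  function with these signs. It must vanish identically, so \(\alpha = \beta =
  0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
  For small \(\eps > 0\), let \(z = 1 / (\theta + \eps)\), so that \(\theta z <
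  1\) and \(z > 2\eps\). Take groups of equal size, thresholds \(t_0 = \eps\) and
  \(t_1 = 2\eps\), and the following distributions:
  \[
    \begin{array}{c|cccc}
      u   & 0              & \eps     & 2\eps & z   \\ \hline
      P_0 & N_0            & \delta_0 & p_0   & q_0 \\
      P_1 & N_1 - \delta_1 & \delta_1 & p_1   & q_1
    \end{array}
  \]
  Here \(\delta_0\) and \(\delta_1\) are parameters, and they agree with the
  quantities of the same name in Section~\ref{sec:general}. The masses \(p_g\)
  and \(q_g\) are determined by requiring the four rates to match:
  \begin{align*}
    \delta_0 + p_0 + q_0 &= \DR_0, & \eps \delta_0 + 2 \eps p_0 + z q_0 &= T_0, \\
    p_1 + q_1 &= \DR_1, & 2 \eps p_1 + z q_1 &= T_1 .
  \end{align*}
  As \(\eps \to 0\), uniformly in \(\delta_0 \in [0,1]\),
  \[
    z q_g \to T_g, \qquad q_g \to \theta T_g, \qquad p_0 \to F_0 - \delta_0,
    \qquad p_1 \to F_1 .
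  \]
  So \(p_g\) and \(q_g\) are positive for small \(\eps\), provided \(\delta_0\)
  stays bounded below \(F_0\), and \(q_0 / q_1 \to T_0 / T_1\). In each case
  below, \(\ell\) takes three successive values \(\ell_1, \ell_2, \ell_3\), so
  that
  \[
    V = \max\{1, \Lambda\}, \qquad \text{where} \quad \Lambda = \ell_2 /
    \max\{\ell_1, \ell_3\}.
  \]

  (1) Take \(\delta_0 = \delta_1 = 0\) and delete the point \(\eps\). We may then
  set \(t_0 = t_1 = 2\eps\). As \(\eps \to 0\), \(\ell_2 / \ell_1 \to n_1 / n_0\)
  and \(\ell_2 / \ell_3 \to s_1 / s_0\). If either limit is less than \(\Gamma\),
  then \(V \leq \Gamma\) for small \(\eps\). If the limits lie on opposite sides
  of one, then \(\ell\) is monotone for small \(\eps\).

  (2) For \(g = 0\), take \(\delta_0 = \delta \in (0, F_0)\) and \(\delta_1 = N_1
  \delta / (N_0 + \delta)\). Then \(\ell(0) = \ell(\eps) = (N_0 + \delta) /
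  N_1\), and
  \[
    \Lambda \to \min \left\{ \frac{n_1 (F_0 - \delta)}{N_0 + \delta}, \,
    \frac{s_1 (F_0 - \delta)}{T_0} \right\}.
  \]
  For \(g = 1\), take \(\delta_1 = \delta \in (0, N_1)\), and choose \(\delta_0\)
  to solve \(\delta_0 p_1 = \delta p_0\). Since \(p_0\) is a decreasing affine
  function of \(\delta_0\), the solution is unique and continuous in \(\delta\).
  It tends to \(F_0 \delta / (F_1 + \delta) \in (0, F_0)\). Then \(\ell(\eps) =
  \ell(2\eps) \to F_0 / (F_1 + \delta)\), and
  \[
    \Lambda \to \min \left\{ \frac{N_1 - \delta}{n_0 (F_1 + \delta)}, \,
    \frac{T_1}{s_0 (F_1 + \delta)} \right\}.
  \]
  In both cases the convergence is uniform on compact sets of \(\delta\). The
  limit is strictly decreasing in \(\delta\), and equals \(\Gamma\) at \(\delta =
  B_g\), which is interior to the permitted range. Shrink \(\eta\) so that \([B_g
  - \eta, B_g + \eta]\) lies in that range. For small \(\eps\), \(\Lambda\) is
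  continuous on this interval, exceeds \(\Gamma\) at its left end, and is below
  \(\Gamma\) at its right end. So \(\Lambda = \Gamma\) for some \(\delta\) in the
  interval, giving \(V = \Gamma\) and \(\delta_g \leq B_g + \eta\). If \(\Gamma =
  1\), then \(\ell_2 = \max\{\ell_1, \ell_3\}\), so \(\ell\) is monotone.
\end{proof}

\subsection{Parametric Families}
\label{app:families}

\begin{proof}[Proof of Proposition~\ref{prop:families}]
  In the normal case, \(\log \ell\) is a polynomial of degree at most two, whose
  quadratic coefficient is \((\sigma_1^{-2} - \sigma_0^{-2}) / 2\). In the other
  cases, up to a constant,
  \[
    \log \ell(u) = (a_0 - a_1) \log u + (b_0 - b_1) \, k(u),
  \]
  where \(k(u) = \log(1 - u)\) for betas and \(k(u) = -u\) for gammas. If (3)
  holds, \(\log \ell\) is therefore convex or monotone. So (3) implies (2), and
  (2) implies (1) by Theorem~\ref{thm:general}.

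  If (3) fails, \(\log \ell\) is strictly concave and tends to \(-\infty\) at
  both ends of the support. In particular, \(1 - \pi\) is unimodal, so in these
  families one of \(\pi\) and \(1 - \pi\) always is. The difference of densities
  \(f_0 - f_1\) is negative, then positive, then negative. Let \(Q_g(t) = \Pr(U
  \geq t \mid G = g)\). The function \(Q_0 - Q_1\) tends to zero at both ends of
  the support, and it rises, falls, and rises again. Hence it is positive below
  some interior point \(t^*\) and negative above it. At the common threshold
  \(t\),
  \[
    \DR_g = Q_g(t), \qquad \OR_g = t + \frac{1}{Q_g(t)} \int_t^\infty Q_g(u) \,
    du,
  \]
  so \(\OR_0 < \OR_1\) at \(t = t^*\). By continuity, Eq.~\eqref{eq:old} holds at
  common thresholds slightly below \(t^*\). So (1) fails.
\end{proof}

\end{document}
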